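# Expectile Policy Iteration: A Counterexample, a Repair, and Shorter Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Panahi et al. (2026) support Endpoint Replay with three theorems on $n$-step expectile values. Their main theorem says that policy iteration converges to an optimal expectile policy. Can it be proved more simply? **It cannot be proved at full strength, because it is false as stated.** For every $n\ge2$ and $\tau>1/2$, there is an MDP with two nonterminal states and no optimal expectile policy. There is also a deterministic MDP in which every admissible greedification operator gets stuck. We give a short proof of a corrected theorem, whose condition for convergence is necessary and sufficient when the operator is continuous or has finite range. We prove the other two theorems at full strength. For the ordering theorem, one telescoping sum replaces two lemmas and an induction.

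## 1 Introduction

Expectile losses let a value-based agent put extra weight on its better returns (Kostrikov et al., 2022). Panahi et al. (2026) apply them to $n$-step targets and state three guarantees: the Bellman operator contracts, its fixed points are ordered along multiples of $n$, and policy iteration converges to an optimal policy. We examine the third guarantee and reprove the results around it. Their experiments are not at issue.

Much of the machinery is classical. Comparison arguments for monotone contractions go back to Denardo (1967), and our limit-point argument is the invariance principle of Zangwill (1969) and LaSalle (1976). Bellini et al. (2014) study the subadditivity of expectiles, and Bellini et al. (2018) their time consistency. Our ordering proof uses the same underlying convexity. Clavier et al. (2024) prove contraction for one-step expectile operators. Ghanem and Ghogho (2026) analyze an $n$-step Q-learning variant. Under deterministic dynamics, they bound its fixed point by the optimal value, using the telescoping argument of our Corollary 1. They also obtain an inequality for multiples of $n$ at $\tau=1$.

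The obstacles have precedents too. Oren et al. (2025) show that even strict improvement at every step does not ensure optimality for expected returns. Our Proposition 3 is an instance of their observation. Optimal policies that depend on the start state are known in robust MDPs (Grand-Clément et al., 2024). To our knowledge, the two counterexamples specific to $n$-step expectiles, Propositions 1 and 2, are new.

## 2 Problem Formulation

Consider a Markov decision process (MDP) with bounded rewards and discount $\gamma\in[0,1)$. Terminal states are absorbing and pay zero. Policies are stationary and possibly stochastic. All functions are measurable, and inequalities between functions hold at every state.

Fix $\tau\in(0,1)$. Let $\psi(x)=\tau x$ for $x\ge0$ and $\psi(x)=(1-\tau)x$ for $x<0$. For a bounded random variable $X$, the map $m\mapsto\mathbb E\,\psi(X-m)$ is continuous, strictly decreasing, and changes sign. Its zero is the *expectile* $e_\tau(X)$. Therefore

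$$e_\tau(X)-m\quad\text{and}\quad\mathbb E\,\psi(X-m)\quad\text{have the same sign.}\tag{1}$$

This is the only fact about expectiles that we need.

For a bounded function $v$ and an integer $n\ge1$, define

$$G^{(n)}(v)=\sum_{k=0}^{n-1}\gamma^kR_{k+1}+\gamma^nv(S_n),\qquad (T^{(n)}_\pi v)(s)=e_\tau\big(G^{(n)}(v)\big),$$

where the trajectory starts at $s$ and follows $\pi$. We write $\mathbb E_s$ for the corresponding expectation and $V^{(n)}_\pi$ for the fixed point of $T^{(n)}_\pi$. We drop the superscript when $n$ is fixed.

A policy $\pi$ in a class $\Pi$ is *optimal* if $V_\pi\ge V_\sigma$ for all $\sigma\in\Pi$. Following Panahi et al., call $\pi'$ *monotonic expectile greedy* for $\pi$ if

$$T_{\pi'}V_\pi\ge V_\pi.\tag{2}$$

The step is a *strict improvement* if (2) is strict at some state. We call $\Gamma:\Pi\to\Pi$ *admissible* if $\pi'=\Gamma(\pi)$ always satisfies (2). A *run* is a sequence $\pi_{t+1}=\Gamma(\pi_t)$. In these terms, their main theorem reads as follows.

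> **Claim** (Panahi et al., 2026, Theorem 3). If $\Pi$ is compact and $\Gamma$ is admissible, then every run converges to an optimal policy in $\Pi$.

## 3 Expectile Policy Iteration

We first show why the Claim fails, and then describe what holds in its place.

### 3.1 The missing optimal policy issue

The published proof shows that the values along a run increase and are bounded. It then concludes that the run stops at a policy of largest value. This does not follow. For instance, the identity map is admissible, and it never leaves its initial policy.

Excluding such idle operators does not solve the problem. When $n\ge2$, a single decision enters the returns of several start states, and those states can disagree about it.

**Proposition 1.** *For every $n\ge2$, $\tau\in(1/2,1)$ and $\gamma\in(0,1)$, there is an MDP with two nonterminal states in which the class of all policies contains no optimal policy.*

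*Proof.* Choose $c\in(1/2,\tau)$. State $x$ has two actions, both terminating. The safe action pays $c$. The risky action pays $0$ or $1$ with equal probability. State $y$ has one action, which with equal probability either pays $2$ and terminates, or pays $0$ and moves to $x$.

A policy is the probability $p\in[0,1]$ of the risky action. Let $X\in[0,1]$ be the reward at $x$. The number $u=2\tau+(1-\tau)\gamma\,\mathbb EX$ lies in $(1,2)$ and satisfies

$$\tfrac12\psi(2-u)+\tfrac12\mathbb E\,\psi(\gamma X-u)=\tfrac12\big[\tau(2-u)+(1-\tau)(\gamma\,\mathbb EX-u)\big]=0.$$

Hence $V_p(y)=u$. Since $\mathbb EX=c-p(c-\frac12)$, only $p=0$ maximizes $V_p(y)$. But $V_0(x)=c<\tau=V_1(x)$. ∎

Here $\Pi$ is compact and an admissible operator exists, so the Claim is false. The example covers $n=10$ and $\tau=0.7$, the values used in Endpoint Replay.

### 3.2 What can be guaranteed

**Policy evaluation:** A single one-sided inequality gives both contraction and a comparison principle (**Theorem 1, Appendix A.1**). The argument is standard, and we include it to be self-contained.

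**Ordering across horizons:** For $\tau\ge1/2$, we have $V^{(an)}_\pi\le V^{(n)}_\pi$ (**Theorem 2, Appendix A.2**). The original proof quotes subadditivity of expectiles, derives a sub-tower lemma and a decomposition lemma, and then uses induction and a limit of iterates. We apply $\psi$ once to a sum of temporal-difference errors.

**Policy iteration:** Under the hypotheses of the Claim, the values converge and every limit point of the run attains the limiting value. If $\Gamma$ is continuous or has finite range, all runs approach the optimal set exactly when every run from a nonoptimal policy improves at least once (**Theorem 3, Appendix A.3**). Regularity of $\Gamma$ cannot simply be omitted (Proposition 3).

**Deterministic dynamics:** When $\Pi$ contains the deterministic policies, its optimal expectile policies are exactly its optimal policies for expected return (**Corollary 1**). However, there can be an initial policy from which no admissible operator reaches them (**Proposition 2**).

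## 4 Conclusion

The contraction and ordering theorems for $n$-step expectile values hold in full, and each takes a few lines. The policy iteration theorem needs further hypotheses. Condition (2) guarantees that values never decrease, but for $n>1$ it can also forbid every change to a nonoptimal policy. We do not know whether this can happen in a deterministic MDP at $\tau=0.7$ when all policies are allowed, since our deterministic example takes $\tau$ close to $1$.

---

# Supplementary Materials

## A Theory for $n$-step expectile values

### A.1 Bellman operators and comparison

**Theorem 1.** *For every $\pi$, $\tau\in(0,1)$ and $n\ge1$, the operator $T=T^{(n)}_\pi$ is a $\gamma^n$-contraction in the supremum norm. Its iterates converge to a unique fixed point $V_\pi$ from every bounded start. Moreover, for bounded $u$,*

$$u\le Tu\ \Longrightarrow\ u\le V_\pi,\qquad\qquad Tu\le u\ \Longrightarrow\ V_\pi\le u.\tag{3}$$

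*Proof.* By (1), $T$ preserves boundedness and measurability. For bounded $u,v$, put $d=\sup(u-v)$. On every trajectory, $G^{(n)}(u)-\gamma^nd\le G^{(n)}(v)$. Since $\psi$ is increasing, (1) gives

$$Tu-Tv\le\gamma^nd.$$

Exchanging $u$ and $v$ proves contraction, and Banach's fixed-point theorem applies. If $u\le Tu$ and $Tv\le v$, the same inequality gives $d\le\gamma^nd$, so $u\le v$. Taking one of the two functions to be $V_\pi$ yields (3). ∎

### A.2 Ordering by a telescoping sum

**Theorem 2.** *For every $\pi$, $\tau\in[1/2,1)$ and integers $a,n\ge1$, we have $V^{(an)}_\pi\le V^{(n)}_\pi$.*

*Proof.* Let $V=V^{(n)}_\pi$, and let

$$\delta_j=\sum_{k=0}^{n-1}\gamma^kR_{jn+k+1}+\gamma^nV(S_{jn+n})-V(S_{jn}).$$

By the Markov property and the fixed-point equation, $\mathbb E_s\psi(\delta_j)=0$. For $\tau\ge1/2$, we have $\psi(x)=\max\{\tau x,(1-\tau)x\}$, which is subadditive and positively homogeneous. Hence

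$$\mathbb E_s\psi\big(G^{(an)}(V)-V(s)\big)=\mathbb E_s\psi\Big(\sum_{j=0}^{a-1}\gamma^{jn}\delta_j\Big)\le\sum_{j=0}^{a-1}\gamma^{jn}\,\mathbb E_s\psi(\delta_j)=0.$$

By (1), $T^{(an)}_\pi V\le V$. By (3), $V^{(an)}_\pi\le V$. ∎

Both proofs apply to action-values by treating $(S_k,A_k)$ as the state.

### A.3 When policy iteration converges

From here on, the action set is finite and the state space is arbitrary. Panahi et al. do not specify a topology on $\Pi$. We allow any metric in which $\pi_k\to\pi$ implies $\pi_k(a|s)\to\pi(a|s)$ for all $s,a$. A *limit point* of a run is the limit of a subsequence.

**Definition 1 (Stalling).** An admissible operator *stalls at* $\pi$ if the run started at $\pi$ never makes a strict improvement.

Equality holds in (2) exactly when $V_{\pi'}=V_\pi$, by uniqueness of the fixed point. So stalling means that the value stays constant along the run.

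**Theorem 3.** *Let $\Pi$ be compact and $\Gamma$ admissible.*

*(a) Along any run, $V_{\pi_t}$ increases pointwise to a bounded function $v$, and every limit point $\pi$ of the run has $V_\pi=v$.*

*(b) Suppose also that $\Gamma$ is continuous or has finite range. Then all limit points of all runs are optimal if and only if $\Gamma$ stalls only at optimal policies.*

*Proof.* (a) By (2) and (3), $V_{\pi_t}\le V_{\pi_{t+1}}$. Applying (3) to constant functions gives $|V_\pi|\le R_{\max}/(1-\gamma)$ for all $\pi$, where $R_{\max}$ bounds the absolute rewards. So $v$ exists. The fixed-point equation for $\pi_t$ at $s$ is

$$\sum_{\mathbf a\in\mathcal A^n}\mathbb E^{\mathbf a}_s\Big[\psi\big(G^{(n)}(V_{\pi_t})-V_{\pi_t}(s)\big)\prod_{k=0}^{n-1}\pi_t(a_k|S_k)\Big]=0,$$

where $\mathbb E_s^{\mathbf a}$ follows the fixed action sequence $\mathbf a$ and does not depend on $t$. Along a subsequence with $\pi_t\to\pi$, bounded convergence gives the same equation for $\pi$ and $v$. Thus $v=V_\pi$.

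(b) The operator $\Gamma$ maps limit points of a run to limit points of that run. This is immediate if $\Gamma$ is continuous. If $\Gamma$ has finite range, it holds because the limit points are the policies visited infinitely often. All limit points have the same value by (a), so $\Gamma$ stalls at each of them. This proves "if".

Conversely, suppose $\Gamma$ stalls at a nonoptimal $\pi_0$. The run from $\pi_0$ has a limit point by compactness. By (a), that point has value $V_{\pi_0}$, so it is not optimal. ∎

When the condition in (b) holds, compactness shows that an optimal policy exists and that the distance from $\pi_t$ to the optimal set tends to zero. By (a), $V_{\pi_t}$ increases to the optimal value. If the optimal policy is unique, then $\pi_t$ converges to it, which is the conclusion of the Claim.

The condition can be checked in familiar cases. In a finite MDP, let $\Gamma(\pi)$ choose at each state the first action maximizing

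$$h(s,a)=\mathbb E\big[\psi\big(R_1+\gamma V_\pi(S_1)-V_\pi(s)\big)\,\big|\,S_0=s,\ A_0=a\big].$$

This operator has finite range.

- **One-step values, all policies.** Since $\sum_a\pi(a|s)h(s,a)=0$, we have $\max_ah(s,a)\ge0$, which gives (2). If the step is not strict, then $h\le0$. In that case $T_\sigma V_\pi\le V_\pi$ for every $\sigma$, so $\pi$ is optimal by (3).
- **Any $n$, deterministic MDP, deterministic policies.** Here $T^{(n)}_\sigma=(T^{(1)}_\sigma)^n$, so the values do not depend on $n$. The previous case applies, and monotonicity of $T^{(1)}_\sigma$ carries (2) over to every $n$.

The next result identifies the optimal policies under deterministic dynamics. It follows from Theorem 1 alone.

**Corollary 1.** *Suppose transitions and rewards are deterministic and $\Pi$ contains all deterministic policies. Then optimal expectile policies exist, and they are exactly the policies in $\Pi$ that maximize expected return from every state.*

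*Proof.* Let $V^*$ be the fixed point of the usual Bellman optimality contraction, so $V^*(s)=\max_a[r(s,a)+\gamma V^*(s')]$, where $s'$ is the successor of $(s,a)$. Every term on the right of

$$G^{(n)}(V^*)-V^*(S_0)=\sum_{k=0}^{n-1}\gamma^k\big[R_{k+1}+\gamma V^*(S_{k+1})-V^*(S_k)\big]$$

is nonpositive. By (1) and (3), $V_\pi\le V^*$ for all $\pi$. Equality holds exactly when the sum vanishes almost surely from every state, that is, when $\pi$ uses only maximizing actions. Some deterministic policy does so. This criterion does not depend on $\tau$, and $\tau=1/2$ gives the expected return. ∎

Policy iteration need not find these policies, however the operator is chosen.

**Proposition 2.** *For $n=3$, $\gamma=0.95$ and some $\tau\in(1/2,1)$, there is a finite deterministic MDP with a nonoptimal policy $\pi$ such that (2) forces $\pi'=\pi$. Hence every admissible operator on the class of all policies stalls at $\pi$.*

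*Proof.* For $i\in\{1,2\}$, take states $x_i,y_i,z_i$ with these actions:

- At $x_i$, *go* moves to $y_i$ and *quit* moves to $z_i$.
- At $y_i$, *go* leads to $x_{3-i}$ in five steps.
- At $y_i$ and $z_i$, *quit* immediately pays $-1/\gamma$ and leads to $x_i$ in $2+i$ steps. It is the only action at $z_i$.

The multi-step moves pass through corridor states with a single action. All other rewards are zero. By Corollary 1, the unique optimal policy always chooses *go* at $x_i$ and $y_i$. Let $\pi$ choose *go* at these states with probability $p\in(0,1)$, set $\tau=1/(1+p^{3/2})$, and write $V=V_\pi$. We show that every sufficiently small $p$ works.

**Step 1: Two-point expectiles.** Let $m_q(C,Q)$ be the expectile of a variable equal to $C$ with probability $q$ and to $Q$ otherwise. By (1), $m_q(C,Q)=Q+\theta(C-Q)$, where

$$\theta=\frac{q}{q+p^{3/2}(1-q)}\ \text{ if }C\ge Q,\qquad \theta=\frac{p^{3/2}q}{p^{3/2}q+1-q}\ \text{ if }C<Q.$$

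So $m_q$ is strictly increasing in $q$ if $C>Q$, and strictly decreasing if $C<Q$. As $p\to0$, uniformly over bounded $C$ and $Q$,

$$m_p(C,Q)\to\max\{C,Q\},\qquad m_{p^2}(C,Q)\to Q.$$

**Step 2: Bellman equations.** The value at $x_i$ (the case $k=0$), or at a corridor state $k$ steps before it, depends only on $i$ and $k$. Write it as $\gamma^kU_i(k)$. Three steps along a corridor are deterministic and pay nothing, so $U_i(k)$ depends only on $k$ modulo $3$. Put

$$C_i(k)=\gamma^6U_{3-i}(k),\qquad Q_i(k)=-1+\gamma^{3+i}U_i(k+i).$$

Let $\sigma$ choose *go* with probability $a$ at $x_i$ and $b$ at $y_i$. Following three steps from each state gives:

| State | Value of $T_\sigma V$ |
|---|---|
| $k\in\{0,1\}$ steps before $x_i$ | $\gamma^k\,m_{ab}\big(C_i(k),Q_i(k)\big)$ |
| two steps before $x_i$ | $\gamma^2\,m_a\big(\gamma V(y_i),\gamma V(z_i)\big)$ |
| $y_i$ | $\gamma^{-1}m_b\big(C_i(2),Q_i(2)\big)$ |
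| $z_i$ | $\gamma^{-1}Q_i(2)$ |

For $a=b=p$, each entry equals $V$ at that state.

**Step 3: The limit $p\to0$.** By (3) applied to constants, the six numbers $U_i(k)$ are nonpositive and bounded uniformly in $p$. By Steps 1 and 2, every subsequential limit satisfies

$$U_i(0)=Q_i(0),\qquad U_i(1)=Q_i(1),\qquad U_i(2)=\max\{C_i(2),Q_i(2)\}.$$

The last equation gives $U_i(2)\ge\gamma^6U_{3-i}(2)\ge\gamma^{12}U_i(2)$, so $U_i(2)=0$. The other equations then give

$$U_1(1)=U_2(0)=-1,\qquad U_1(0)=-1-\gamma^4,\qquad U_2(1)=-1-\gamma^5.$$

In the limit, therefore, $C_i(2)=0$ and $Q_i(2)\le-1$. Also $Q_i(2-i)=-1$, while $C_i(2-i)\le-\gamma^6(1+\gamma^5)<-1.3$. So for all sufficiently small $p$ and both $i$,

$$C_i(2)>Q_i(2),\qquad C_i(2-i)<Q_i(2-i).\tag{4}$$

**Step 4: No change is allowed.** Suppose $T_\sigma V\ge V$. At $y_i$, the first inequality in (4) forces $b\ge p$. That inequality also gives $V(y_i)>V(z_i)$, so the condition two steps before $x_i$ forces $a\ge p$. At $2-i$ steps before $x_i$, the second inequality in (4) forces $ab\le p^2$. Hence $a=b=p$ for both $i$, and $\sigma=\pi$. ∎

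Finally, the regularity and uniqueness conditions attached to Theorem 3 cannot be dropped.

**Proposition 3.** *Let $n$ and $\tau$ be arbitrary. A discontinuous admissible operator can strictly improve every nonoptimal policy and still have a run with a nonoptimal limit. If optimal policies are not unique, a continuous admissible operator can cycle among them.*

*Proof.* Take one nonterminal state with two terminating actions that pay $1$ and $0$. Let $p$ be the probability of the first. The value $\tau p/(\tau p+(1-\tau)(1-p))$ is strictly increasing in $p$. Set $\Gamma(p)=p/2+1/4$ for $p<1/2$, and $\Gamma(p)=1$ otherwise. Every $p<1$ is strictly improved, but the run from $0$ converges to $1/2$.

For the second statement, make the two rewards equal, set $\Gamma(p)=1-p$, and start from $0$. ∎
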